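# Commutator observability characterizes small-gain exponential stabilization of conservative bilinear systems with self-adjoint control operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the system $\dot z=Az+v(t)Bz$ in a Hilbert space, where $A$ is skew-adjoint and $B$ is bounded, self-adjoint and of arbitrary sign. We prove that controls bounded by any small $\lambda$ can produce a uniform decay $Me^{-c\lambda t}$ if and only if the iterated commutators of the operators $e^{-tA}Be^{tA}$ satisfy an observability inequality in the mean on all long time intervals. Nothing is assumed about the spectrum of $A$, and the stabilizing control is a sampled feedback. When the free motion is periodic, the same condition characterizes uniform exponential stabilization by bounded controls at any rate. If in addition there is no finite-dimensional invariant subspace, the control can be taken periodic and independent of the state. As an application, the Schrödinger equation on the standard torus with a continuous, possibly sign-changing, damping coefficient is stabilizable exactly when the coefficient has nonzero mean.

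## I. Introduction

This paper concerns the bilinear system
$$
\dot z(t)=Az(t)+v(t)Bz(t),\qquad z(0)=z_0, \tag{1}
$$
on a real separable Hilbert space $H$. The operator $A$ is skew-adjoint and generates the group $S(t)$, the operator $B$ is linear and bounded, and the control $v$ is real valued. Complex spaces are regarded as real ones. We write $B(t)=S(-t)BS(t)$.

The classical stabilization results for (1) are expressed through the function $\langle B(t)y,y\rangle$. Ball and Slemrod [3], following Jurdjevic and Quinn [10], obtained weak stabilization by the feedback $v=-\langle Bz,z\rangle$ when $B$ is compact and
$$
\langle B(t)y,y\rangle=0\ \ \forall t\ge0\ \Longrightarrow\ y=0. \tag{2}
$$
Under the quantitative assumption
$$
\int_0^T|\langle B(t)y,y\rangle|\,dt\ge\delta\|y\|^2,\qquad y\in H, \tag{3}
$$
this feedback is strongly stabilizing [4], and its normalized version is exponentially stabilizing [18]. See [1] for weaker inequalities and [20] for a recent account.

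Constant controls were studied by Liu, Liu and Rao [13] and by Ouzahra [19]. It is shown in [19] that
$$
\int_0^T\langle B(t)y,y\rangle\,dt\ge\delta\|y\|^2,\qquad y\in H, \tag{4}
$$
makes $v=-\lambda$ exponentially stabilizing for small $\lambda>0$, with a rate proportional to $\lambda$. The same paper shows that stabilization by a constant control requires
$$
\int_0^T\|BS(t)y\|\,dt\ge\delta\|y\|,\qquad y\in H. \tag{5}
$$

If $B=B^*\ge0$, then (3), (4) and (5) are equivalent, and one recovers Haraux's criterion [8]. If $B$ is indefinite, none of them characterizes stabilizability. Condition (5) holds for $A=0$, $B=\operatorname{diag}(1,-1)$, which no control stabilizes. We shall also meet stabilizable systems that violate even (2).

Our purpose is to close this gap for self-adjoint $B$. Put $[X_1]=X_1$ and $[X_1,\dots,X_k]=[X_1,[X_2,\dots,X_k]]$, and define
$$
\mathcal O_{N,T}(y)=\sum_{k=1}^N\frac1{T^k}\int_{[0,T]^k}\big|\langle[B(t_1),\dots,B(t_k)]y,y\rangle\big|\,dt_1\cdots dt_k. \tag{6}
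$$
The condition we propose is that, for some $N$ and some $\delta,T_0>0$,
$$
\mathcal O_{N,T}(y)\ge\delta\|y\|^2\qquad\text{for all } T\ge T_0,\ y\in H. \tag{7}
$$
For $N=1$ this is equivalent to (3). Theorems 2 and 5 show that, for every skew-adjoint $A$ and every bounded self-adjoint $B$, condition (7) is necessary and sufficient for stabilization by small controls at a rate proportional to their size.

Two general consequences follow for self-adjoint $B$. If $A$ has compact resolvent, it suffices that (4) hold up to a compact operator, together with a trace condition on finite-dimensional invariant subspaces (Theorem 9). If $B(t)$ is periodic and there are no such subspaces, every system that is uniformly exponentially stabilizable by bounded feedback is also stabilizable by a periodic control that ignores the state (Theorem 11).

In finite dimension, Lie brackets are a classical tool when the drift is recurrent [5, 14], because recurrence allows motions to be composed in any order. A unitary group in infinite dimension may have no recurrence at all. We replace it by an energy increment argument over time scales, in the spirit of the analytic regularity lemma [15]. The converse uses the Kempf–Ness principle [11], that a critical point of the norm on an orbit of a self-adjoint group is a minimum, and Mostow's decomposition argument [16] (see [17] for Banach versions).

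Section II proves sufficiency and Section III proves necessity. Sections IV and V contain the two consequences. Section VI treats the Schrödinger and Klein–Gordon equations with indefinite damping.

## II. Sufficient conditions for exponential stabilization

**Definition 1.** The system (1) is *uniformly exponentially stabilizable* if there are $\lambda,M,\sigma>0$ such that every $z_0$ admits a measurable control with $|v|\le\lambda$ and
$$
\|z(t)\|\le Me^{-\sigma t}\|z_0\|,\qquad t\ge0.
$$
It is *small-gain stabilizable* if there are $M,c,\lambda_0>0$ such that this holds for every $\lambda\in(0,\lambda_0]$ with $\sigma=c\lambda$.

The control may depend on $z_0$ in any way, so our necessary conditions apply to all bounded feedbacks. The controls we construct are *sampled feedbacks*: the state is read at equally spaced times and determines the control until the next reading.

In Sections II and III we rescale $v$ so that $\|B\|\le1$. The function $w(t)=S(-t)z(t)$ has the same norm as $z(t)$ and solves $\dot w=v(t)B(t)w$. We use two standard facts.

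First, let $\beta(t)$ be a strongly continuous family of contractions, let $|v|\le\lambda$, and let $U$ be the propagator of $\dot w=v\beta w$ on $[0,T]$. Divide $[0,T]$ into $m$ equal intervals $J_i$ and put $X_i=\int_{J_i}v\beta\,dt$, $L=\lambda T$. Comparing each factor with $1+X_i$ gives
$$
\|U-e^{X_m}\cdots e^{X_1}\|\le L^2e^L/m. \tag{8}
$$

Second, the Lie product and commutator formulas give the following.

**(L)** If $X$ lies in the norm-closed Lie algebra generated by a linear space $\mathcal V$ of bounded operators, then $e^X$ is a norm limit of finite products of exponentials of elements of $\mathcal V$.

**Theorem 2.** *Let $A$ be skew-adjoint and let $\|B\|\le1$, with $B$ not necessarily self-adjoint. If (7) holds, then (1) is small-gain stabilizable by a sampled feedback with piecewise constant controls. One can take $\lambda_0=1/T_0$, and $M,c$ depend only on $N,\delta$.*

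The proof rests on a statement about arbitrary time-dependent operators.

**Lemma 3.** *For all $N$ and $\delta>0$ there are $L>0$ and $\theta\in(0,1)$ with the following property. Let $\beta(t)$, $0\le t\le L$, be contractions on a separable Hilbert space, with $\beta$ and $\beta^*$ strongly continuous. Let $y$ be a unit vector such that*
$$
\sum_{k=1}^N\frac1{|I|^k}\int_{I^k}\big|\langle[\beta(t_1),\dots,\beta(t_k)]y,y\rangle\big|\,dt\ge\delta \tag{9}
$$
*for every interval $I\subset[0,L]$ with $|I|\ge1$. Then there is a measurable $u$ with $|u|\le1$ such that the solution of $\dot w=u\beta w$, $w(0)=y$, satisfies $\|w(L)\|\le\theta$.*

**Proof.** Add to the space an infinite-dimensional summand on which $\beta=0$. We may then work in one fixed space $H$. Fix an orthonormal sequence $(e_i)$ in $H$ whose orthogonal complement is infinite-dimensional.

Let $\mathcal B$ be the set of contractions of $H$ with the weak operator topology, a compact metrizable space. Fix a dense sequence $(g_i)$ in the unit ball of $C(\mathcal B)$, and put $\iota(b)=(2^{-i}g_i(b))_{i\ge1}\in\ell^2$.

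*Step 1: choice of a time interval.* Let $\Psi$ be a function of intervals with values in $[0,2]$. Put
$$
\Delta_m\Psi(I)=\frac1m\sum_J\Psi(J)-\Psi(I),
$$
where $J$ runs over the $m$ equal parts of $I$. If an interval is repeatedly divided into $m$ equal parts, some interval of generation at most $2/\eta$ satisfies $\Delta_m\Psi\le\eta$. Otherwise, by always choosing the part with the largest $\Psi$, we would increase $\Psi$ by more than $2$.

We apply this observation twice. Fix $n\ge2$, set $m=n^{2n^3}$ and $L_n=n\,m^{3mn^2+1}$, and let $\beta$ be defined on $[0,L_n]$.

On the Hilbert space of Hilbert–Schmidt operators, define
$$
\mathcal E_I(R)=\frac1{4|I|}\int_I\big(\beta R\beta^*+\beta^*R\beta\big)\,dt .
$$
This map is self-adjoint and has norm at most $1/2$. It preserves positivity and multiplies the trace of a positive operator by at most $1/2$. Let $Y=y\otimes y$, $\mathcal R_I=(1-\mathcal E_I)^{-1}$ and $\rho_I=\mathcal R_IY$. The Neumann series gives
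$$
Y\le\rho_I,\qquad \operatorname{tr}\rho_I\le2,\qquad \mathcal E_I\rho_I\le\rho_I.
$$

Take $\Psi(I)=\langle\rho_I,Y\rangle_{HS}$. For the parts $J$ of $I$, put $\mathcal D_J=\mathcal E_J-\mathcal E_I$. Then $\sum_J\mathcal D_J=0$, $\mathcal R_J\ge2/3$, and
$$
\mathcal R_J=\mathcal R_I+\mathcal R_I\mathcal D_J\mathcal R_I+\mathcal R_I\mathcal D_J\mathcal R_J\mathcal D_J\mathcal R_I .
$$
Therefore
$$
\Delta_m\Psi(I)\ge\frac2{3m}\sum_J\|\mathcal D_J\rho_I\|_{HS}^2 .
$$
With $\eta=2/(3mn^2)$ we obtain an interval $I'$, with $|I'|\ge nm$, all of whose parts satisfy $\|\mathcal D_J\rho_{I'}\|_{HS}\le1/n$. Write $\rho=\rho_{I'}$. For every interval $I$ that is a union of parts of $I'$, we have
$$
y\otimes y\le\rho,\qquad\operatorname{tr}\rho\le2,\qquad\mathcal E_I\rho\le\rho+1/n. \tag{10}
$$

After an orthogonal change of coordinates, we may assume that $\rho=\sum_ir_i\,e_i\otimes e_i$ with $r_1\ge r_2\ge\dots\ge0$. Now subdivide $I'$ repeatedly into $n$ parts, and take
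$$
\Psi(I)=\|\iota_I\|^2,\qquad \iota_I=\frac1{|I|}\int_I\iota(\beta(t))\,dt .
$$
Here $\Delta_n\Psi(I)=\frac1n\sum_J\|\iota_J-\iota_I\|^2$. With $\eta=n^{-3}$ we obtain an interval $I$ of generation at most $2n^3$ such that
$$
\|\iota_J-\iota_I\|\le1/n\quad\text{for each of the } n \text{ equal parts } J \text{ of } I. \tag{11}
$$
By the choice of $m$, this interval satisfies (10), and $|I|\ge n$.

*Step 2: passage to a limit.* Suppose the lemma is false. For each $n$, take a counterexample with $L=L_n$ and $\theta=1-1/n$, choose $I$ as in Step 1, and rescale $I$ to $[0,1]$. This gives $\beta_n,y_n,\rho_n$ satisfying (9), (10) and (11) with $I=[0,1]$. Using controls that vanish outside the selected interval, we also get
$$
\|w(1)\|\ge1-1/n\quad\text{whenever }\ \dot w=u\beta_nw,\ \ w(0)=y_n,\ \ |u|\le n. \tag{12}
$$

Pass to a subsequence along which the image of Lebesgue measure under $\beta_n$ converges to a probability measure $\mu$ on $\mathcal B$. By (11), for every interval $J\subset[0,1]$ and every $g\in C(\mathcal B)$,
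$$
\int_Jg(\beta_n(t))\,dt\longrightarrow|J|\int g\,d\mu. \tag{13}
$$

We may also assume that the eigenvalues $r_i^n$ of $\rho_n$ converge to numbers $r_i\le2/i$. Let $P$ be the projection onto the closed span $H_0$ of the $e_i$ with $r_i>0$. Let $P_D$ be the projection onto the span of those with $i\le D$, and put $Q_D=1-P_D$. Then $\limsup_n\|\rho_nQ_D\|\le2/D$.

By (10), $\|Q_Dy_n\|^2\le\|\rho_nQ_D\|$. Along a further subsequence, $y_n$ therefore converges in norm to a unit vector $y\in H_0$. Again by (10), for $\|x\|\le1$,
$$
r_i^n\int_0^1\langle\beta_n(t)e_i,Q_Dx\rangle^2\,dt\le4\big(\|\rho_nQ_D\|+1/n\big).
$$
By linearity and density, every $\xi\in H_0$ satisfies
$$
\lim_{D\to\infty}\ \limsup_{n\to\infty}\ \sup_{\|x\|\le1}\int_0^1|\langle Q_D\beta_n(t)\xi,x\rangle|\,dt=0. \tag{14}
$$

*Step 3: the limiting motions form a group.* For $g\in C(\mathcal B)$, define the weak integral $X_g=\int g(b)\,PbP\,d\mu(b)$. For $\xi\in H_0$ and every interval $J\subset[0,1]$,
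$$
\int_Jg(\beta_n(t))\,\beta_n(t)\xi\,dt\longrightarrow|J|\,X_g\xi\quad\text{in norm}.
$$
Indeed, the $P_D$ component converges by (13), and the $Q_D$ component is small by (14). These operators are uniformly bounded and their limits preserve $H_0$. Hence their products and exponentials also converge strongly on $H_0$.

Given $h_1,\dots,h_p\in C(\mathcal B)$, use the control $u_n(t)=p\,h_l(\beta_n(t))$ on the $l$-th of $p$ equal parts of $[0,1]$. It is admissible in (12) for large $n$. Apply (8) with $jp$ intervals, and let first $n$ and then $j$ tend to infinity. The final states converge to $e^{X_{h_p}}\cdots e^{X_{h_1}}y$, so this vector has norm at least $1$.

By (L), $\|e^{sX}y\|\ge1$ for all real $s$ and all $X$ in the Lie algebra generated by the $X_g$. Differentiating at $s=0$ gives $\langle Xy,y\rangle=0$. By Fubini's theorem, the bounded Borel function
$$
F_k(b_1,\dots,b_k)=\langle[Pb_1P,\dots,Pb_kP]y,y\rangle
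$$
is orthogonal in $L^2(\mu^{\otimes k})$ to all products $h_1(b_1)\cdots h_k(b_k)$. Thus $F_k=0$ almost everywhere.

*Step 4: contradiction with (9).* Fix $k\le N$ and $\varepsilon>0$. In the monomial $\langle\beta_n(t_k)\cdots\beta_n(t_1)y_n,y_n\rangle$, replace $y_n$ by $y$ and insert projections from right to left, to reach
$$
\langle P_{D_k}\beta_n(t_k)P_{D_{k-1}}\cdots P_{D_1}\beta_n(t_1)P_{D_0}y,y\rangle .
$$
Inserting $P_{D_j}$, for $j\ge1$, produces an error $\langle Q_{D_j}\beta_n(t_j)\xi,x\rangle$. Here $\xi$ lies in the unit ball of the finite-dimensional range of $P_{D_{j-1}}$, $\|x\|\le1$, and neither vector depends on $t_j$. Integrate first in $t_j$ and use (14). If $D_0,\dots,D_k$ are chosen successively large, the total error in $L^1([0,1]^k)$ is less than $\varepsilon$ for large $n$.

By dominated convergence, we can also arrange that the same truncation approximates $\langle Pb_kP\cdots Pb_1Py,y\rangle$ within $\varepsilon$ in $L^1(\mu^{\otimes k})$.

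Truncate each of the $2^{k-1}$ monomials of the commutator in this way. The result is a continuous function on $\mathcal B^k$, and the distribution of $(\beta_n(t_1),\dots,\beta_n(t_k))$ converges to $\mu^{\otimes k}$. Since $\varepsilon$ is arbitrary,
$$
\int_{[0,1]^k}\big|\langle[\beta_n(t_1),\dots,\beta_n(t_k)]y_n,y_n\rangle\big|\,dt\longrightarrow\int|F_k|\,d\mu^{\otimes k}=0 .
$$
This contradicts (9). ∎

**Proof of Theorem 2.** Let $\lambda\le1/T_0$, let $\|y\|=1$, and put $\beta(s)=B(s/\lambda)$. For $I=[s_0,s_0+h]$, the left side of (9) equals $\mathcal O_{N,h/\lambda}(S(s_0/\lambda)y)$. So (7) implies (9). Lemma 3 provides a control $v(t)=\lambda u(\lambda t)$ that brings the norm of $y$ down to at most $\theta$ in time $L/\lambda$.

Fix $\theta'\in(\theta,1)$ and a sequence of step functions that is dense, for the $L^1$ norm, in the unit ball of $L^\infty(0,L)$. At each time $kL/\lambda$, select the first function in the sequence whose rescaled version multiplies the norm of the current state by at most $\theta'$. One exists by continuity with respect to the control. Between two readings the norm grows by a factor of at most $e^L$. The theorem follows with $M=e^L/\theta'$ and $c=L^{-1}\log(1/\theta')$. ∎

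## III. Necessary conditions for exponential stabilization

From now on, $B$ is self-adjoint.

### i. The converse theorem

The next lemma is Mostow's argument [16], with a uniformity statement added.

**Lemma 4.** *Let $X_1,\dots,X_m$ be bounded self-adjoint operators and let $G=e^{X_m}\cdots e^{X_1}$. Then $\log(G^*G)$ belongs to the closed Lie algebra generated by the $X_i$. Moreover, for each $m$ and $\varepsilon>0$ there is one Lie polynomial $\mathcal P$ such that*
$$
\|\log(G^*G)-\mathcal P(X_1,\dots,X_m)\|\le\varepsilon
$$
*for all self-adjoint contractions $X_1,\dots,X_m$ on $H$.*

**Proof.** Let $\mathfrak p$ be the space of self-adjoint elements of that Lie algebra. By induction, it suffices to show that $Z(s)=\log(e^{sX}e^Ye^{sX})$ belongs to $\mathfrak p$ when $X,Y\in\mathfrak p$.

We have $(e^Z)'=Xe^Z+e^ZX$. Multiplying on both sides by $e^{-Z/2}$ and using the formula for the derivative of the exponential, we obtain
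$$
\frac{\sinh(\operatorname{ad}Z/2)}{\operatorname{ad}Z/2}\,Z'=2\cosh(\operatorname{ad}Z/2)X .
$$
The spectrum of $\operatorname{ad}Z$ is real, so $Z'=h(\operatorname{ad}Z)X$ with $h(x)=x\coth(x/2)$.

The function $h$ is even and holomorphic near the real axis. By Runge's theorem, $h(\operatorname{ad}Z)$ is a norm limit of real even polynomials in $\operatorname{ad}Z$. These preserve $\mathfrak p$ when $Z\in\mathfrak p$. The locally Lipschitz vector field $Z\mapsto h(\operatorname{ad}Z)X$ is thus tangent to the closed subspace $\mathfrak p$, and $Z(s)$ stays in it.

For the second assertion, apply the first to the direct sum of all $m$-tuples of self-adjoint contractions on $H$. ∎

**Theorem 5.** *Let $A$ be skew-adjoint and let $B$ be bounded and self-adjoint.*

1. *The system (1) is small-gain stabilizable if and only if (7) holds.*
2. *If (1) is uniformly exponentially stabilizable, then $\mathcal O_{N,T}(y)\ge\delta\|y\|^2$ on $H$ for some $N$ and some $T,\delta>0$.*

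**Proof.** Theorem 2 gives sufficiency in 1. For necessity, choose $L\ge1$ with $Me^{-cL}\le1/4$, and an integer $m\ge4L^2e^L$. Let $\mathcal P$ be given by Lemma 4 with $\varepsilon=1/4$, and let $N$ be its degree.

Let $T\ge L/\lambda_0$ and $\|y\|=1$. There is a control with $|v|\le L/T$ for which the solution starting at $y$ satisfies $\|z(T)\|\le1/4$. With the $X_i$ of (8), we get $\|Gy\|\le1/2$. Since $\log x\le x-1$,
$$
\langle\log(G^*G)y,y\rangle\le-3/4,\qquad\text{and so}\qquad|\langle\mathcal P(X_1,\dots,X_m)y,y\rangle|\ge1/2 .
$$
The polynomial $\mathcal P$ is a fixed linear combination of brackets $[X_{i_1},\dots,X_{i_k}]$ with $k\le N$. Each satisfies
$$
|\langle[X_{i_1},\dots,X_{i_k}]y,y\rangle|\le L^k\,\mathcal O_{N,T}(y).
$$
This proves (7), with a constant independent of $T$ and $y$.

For 2, choose one large $T$ with $Me^{-\sigma T}\le1/4$ and repeat the argument with $L=\lambda T$. ∎

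**Remark 6.** Self-adjointness cannot be dropped from the converse. For the example $A=0$, $B=\begin{pmatrix}1&4\\0&4\end{pmatrix}$ of [19], every negative constant control is stabilizing, while $\mathcal O_{N,T}$ vanishes at $(2,-1)$.

### ii. A necessary condition at high frequencies

For $f$ real, bounded and compactly supported, put $B_f=\int f(t)B(t)\,dt$. Let $\mathfrak g$ be the closed Lie algebra generated by these operators. The next lemma removes the absolute values from (6), at the price of a compact error.

**Lemma 7.** *If $\dim H=\infty$ and (1) is uniformly exponentially stabilizable, then $\mathfrak g$ contains a self-adjoint $X$ with essential spectrum in $[1,\infty)$. One can take for $X$ a Lie polynomial in the $B_f$.*

**Proof.** Take $N,T$ from Theorem 5(2), and define
$$
\Phi(y)=\big(\langle[B(t_1),\dots,B(t_k)]y,y\rangle\big)_{k\le N}\in\bigoplus_{k\le N}L^2([0,T]^k).
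$$
Then $\|\Phi(y)\|\ge\delta'>0$ on the unit sphere. Let $\mathcal W$ be the bounded set of weak limits of $\Phi(y_n)$ along weakly null sequences of unit vectors.

Let $w_1,\dots,w_m\in\mathcal W$, with repetitions allowed. Choose $y_1,\dots,y_m$ successively, far out in the corresponding sequences. We can make the $y_i$ as nearly orthogonal as we wish, and likewise the errors $\Phi(y_i)-w_i$. By dominated convergence, we can also make the cross terms in $\Phi(\sum y_i)$ as small in norm as we wish. Evaluating $\Phi$ at $m^{-1/2}\sum y_i$ gives
$$
\Big\|\frac1m\sum w_i\Big\|\ge\delta'-Cm^{-1/2}.
$$
A rational convex combination can be written in this form with $m$ arbitrarily large. So the closed convex hull of $\mathcal W$ does not contain $0$.

By the Hahn–Banach theorem and density, there is $\varphi=(\varphi_k)$ with $\langle\varphi,w\rangle\ge1$ on $\mathcal W$, where each $\varphi_k$ is a finite sum of products of bounded functions of one variable. Commutators of even length are skew-adjoint and contribute nothing, so we take $\varphi_k=0$ for even $k$. The operator
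$$
X=\sum_k\int\varphi_k\,[B(t_1),\dots,B(t_k)]\,dt
$$
is self-adjoint. It satisfies $\liminf\langle Xy_n,y_n\rangle\ge1$ along every weakly null sequence of unit vectors, which is the assertion. ∎

## IV. Coercivity up to a compact operator

We now show that finitely many bad eigenvalues can be averaged away inside the Lie algebra.

**Lemma 8.** *Let $\mathfrak p$ be a linear space of bounded self-adjoint operators on a real Hilbert space. Let $\mathcal K$ be a group of orthogonal operators that normalizes $\mathfrak p$ and contains $\exp[Y,Y']$ for all $Y,Y'\in\mathfrak p$. Let $X\in\mathfrak p$ have its essential spectrum in $(c,\infty)$. Assume that*
$$
\operatorname{tr}(X|_F)\ge c\dim F
$$
*for every finite-dimensional subspace $F$ invariant under $\mathfrak p$ and $\mathcal K$. Then, for each $\varepsilon>0$, some convex combination $Y$ of the operators $kXk^{-1}$, $k\in\mathcal K$, satisfies $Y\ge c-\varepsilon$.*

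**Proof.** Let $\mathcal C$ be the set of these convex combinations. Consider the self-adjoint Hilbert–Schmidt operators $R$ such that $Y+R\ge c$ for some $Y\in\mathcal C$. They form a nonempty convex set, invariant under conjugation by $\mathcal K$. The element $R_*$ of least Hilbert–Schmidt norm in its closure is unique, and therefore commutes with $\mathcal K$. If $R_*=0$, the lemma follows. Suppose that $R_*\ne0$.

For a given $Y$, the admissible $R$ of least norm is the positive part $(c-Y)_+$. This follows by compressing $R\ge c-Y$ to the positive spectral subspace of $c-Y$. We may thus choose $Y_n\in\mathcal C$ with $R_n=(c-Y_n)_+\to R_*$. Let $Y$ be a weak operator cluster point of $(Y_n)$. Since $Y_nR_n=(c-R_n)R_n$, we have
$$
R_*\ge0,\qquad Y\ge c-R_*,\qquad YR_*=(c-R_*)R_* .
$$
Let $r>0$ be the largest eigenvalue of $R_*$ and let $F$ be its eigenspace. The space $F$ is finite-dimensional and $\mathcal K$-invariant, and the relations above give $F=\ker(Y-c+r)$.

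Let $Y'\in\mathfrak p$. The group $\exp s[Y_n,Y']$ preserves $F$. Hence $[Y_n,Y']$ preserves $F$, and so does $[Y,Y']$. For $f\in F$, the vector
$$
[Y,Y']f=(Y-c+r)Y'f
$$
then lies both in $F$ and in $F^\perp$. It vanishes, which means that $Y'f\in F$.

So $F$ is invariant under $\mathfrak p$ and $\mathcal K$, and all elements of $\mathcal C$ have the same trace on it. This gives $\operatorname{tr}(X|_F)=\operatorname{tr}(Y|_F)=(c-r)\dim F$, a contradiction. ∎

We shall use the lemma for a closed Lie algebra that is generated by self-adjoint operators and normalized by a group $S(t)$. The *associated pair* consists of the space $\mathfrak p$ of its self-adjoint elements and the group $\mathcal K$ generated by the $S(t)$ and the $\exp[Y,Y']$, $Y,Y'\in\mathfrak p$. This pair has the properties required of $\mathfrak p$ and $\mathcal K$, and so does its restriction to any closed invariant subspace.

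**Theorem 9.** *Let $A$ be skew-adjoint with compact resolvent, and let $B$ be bounded and self-adjoint. Consider the condition that, for some $\tau,\delta>0$ and some compact self-adjoint $K$,*
$$
\int_0^\tau\langle B(t)y,y\rangle\,dt\ge\delta\|y\|^2-\langle Ky,y\rangle,\qquad y\in H. \tag{15}
$$

1. *Assume (15), and assume that $\operatorname{tr}(B|_F)>0$ for every nonzero finite-dimensional subspace $F$ invariant under $B$ and all $S(t)$. Then (1) is small-gain stabilizable.*
2. *Conversely, assume that all commutators $[B_f,B_g]$ are compact. If (1) is uniformly exponentially stabilizable, then $B$ or $-B$ satisfies (15).*

**Proof.** 1. Suppose that (7) fails. Then there are $T_n\ge n$ and unit vectors $y_n$ with $\mathcal O_{n,T_n}(y_n)\to0$.

Let $\widehat H$ be the ultrapower of $H$ along a free ultrafilter, and let $\hat y$ be the class of $(y_n)$. For each real trigonometric polynomial $f$, with arbitrary real frequencies, let $X_f$ be the operator on $\widehat H$ defined by the sequence
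$$
\frac1{T_n}\int_0^{T_n}f(t)B(t)\,dt .
$$
Conjugation by $S(s)$ translates $f$. Let $(\mathfrak p,\mathcal K)$ be the pair associated with the closed Lie algebra generated by the $X_f$. By the choice of $y_n$, we have $\langle Y\hat y,\hat y\rangle=0$ for every $Y\in\mathfrak p$.

Since $A$ has compact resolvent, $t\mapsto B(t)\xi$ is almost periodic for each $\xi\in H$. The averages above therefore converge strongly on $H$. Hence the decomposition $\widehat H=H\oplus H^\perp$ is invariant under $\mathfrak p$ and $\mathcal K$.

The operators $S(-t)KS(t)$ form a relatively compact set in norm. Summing translates of (15), we find that the operator $X_1$, corresponding to $f=1$, satisfies
$$
X_1\ge c_1-K',\qquad c_1=\delta/\tau,
$$
where $K'$ is compact and vanishes on $H^\perp$.

Let $F\subset\widehat H$ be an irreducible finite-dimensional invariant subspace, and put $m(F)=\operatorname{tr}(X_1|_F)/\dim F$. By projection, $F$ is isomorphic to an invariant subspace of $H^\perp$ or of $H$. In the first case, $m(F)\ge c_1$. In the second, its image is invariant under $S(t)$ and under all Bohr–Fourier coefficients of $B(t)$, hence under $B$. The operators $X_1$ and $B$ have the same trace on this image, so $m(F)>0$.

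Irreducible subspaces with different values of $m$ are orthogonal. Each one with $m(F)<c_1/2$ contains an eigenvector of $X_1$ with eigenvalue below $c_1/2$. Thus only finitely many such values occur, and $m(F)\ge c$ for some $c\in(0,c_1/2]$ independent of $F$.

Every finite-dimensional invariant subspace is an orthogonal sum of irreducible ones. Lemma 8 therefore gives $Y\in\mathfrak p$ with $Y\ge c/2$. This contradicts $\langle Y\hat y,\hat y\rangle=0$. So (7) holds, and Theorem 2 applies.

2. There is nothing to prove in finite dimension. Otherwise, Lemma 7 and the compactness of the commutators give $B_f\ge1-K_1$ for some $f$ and some compact $K_1$. Conjugate by $S(s)$ and integrate over $0\le s\le\tau$. The $L^1$ norm of $f*\mathbf 1_{[0,\tau]}-(\int f)\mathbf 1_{[0,\tau]}$ is bounded independently of $\tau$, so
$$
\Big(\int f\Big)\int_0^\tau B(t)\,dt\ge\tau-C-K_\tau
$$
with $K_\tau$ compact. For $\tau>C$ this forces $\int f\ne0$, and gives (15) for $B$ or $-B$. ∎

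**Remark 10.** No fixed $N$ suffices in (7). Let $H=\mathbb C^m$ and $A=i\operatorname{diag}(1,\dots,m)$. Let $B_{j,j+1}=B_{j+1,j}=B_{mm}=1$, the other entries being zero. The only nonzero invariant subspace is $H$, and $\operatorname{tr}B>0$, so Theorem 9 applies.

However, in the graph of $B$, a closed walk of odd length from the first vertex has at least $2m-1$ steps. Commutators of even length are skew-adjoint. Hence $\mathcal O_{N,T}(e_1)=0$ whenever $N<2m-1$.

## V. Periodic systems and state-independent controls

The advantage of the constant controls of [19] is that the state need not be measured. For periodic systems we can decide exactly when this advantage can be kept.

**Theorem 11.** *Let $A$ be skew-adjoint, let $B$ be bounded and self-adjoint, and assume that $B(t+\tau)=B(t)$ for some $\tau>0$ and all $t$.*

1. *Uniform exponential stabilizability and small-gain stabilizability are equivalent. Both hold if and only if $\mathcal O_{N,\tau}(y)\ge\delta\|y\|^2$ on $H$ for some $N$ and $\delta>0$.*
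2. *A bounded control independent of $z_0$ stabilizes (1) uniformly exponentially if and only if $\mathfrak g$ contains a self-adjoint $X\ge1$. In that case (1) is small-gain stabilizable by periodic controls independent of $z_0$.*
3. *If no nonzero finite-dimensional subspace is invariant under $B$ and all $S(t)$, then the properties in 1 and 2 are equivalent.*

**Proof.** 1. By periodicity, a lower bound for $\mathcal O_{N,T}$ at one value of $T$ gives one at $T=\tau$. Moreover, $\mathcal O_{N,T}\ge2^{-N}\mathcal O_{N,\tau}$ for $T\ge\tau$. Apply Theorem 5.

2. If such a control exists, its propagator has norm less than $1$ at some time. By (8), the same holds for a product $G$ of exponentials of operators $B_f$. By Lemma 4, $-\log(G^*G)$ is a coercive element of $\mathfrak g$.

Conversely, let $X\in\mathfrak g$ satisfy $X\ge1$. Applying (L) to $-X$, we find bounded functions $f_1,\dots,f_p$ on $[0,\tau]$ with
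$$
\|e^{B_{f_p}}\cdots e^{B_{f_1}}\|<1/2 .
$$
Apply the control $f_1/n$ during $n$ consecutive periods, then $f_2/n$ during $n$ periods, and so on. The propagator of the $l$-th stage for $w=S(-t)z$ is $(1+B_{f_l}/n+O(n^{-2}))^n$, which tends to $e^{B_{f_l}}$ in norm. For large $n$, the whole cycle therefore halves the norm of every state.

The cycle has duration $pn\tau$ and amplitude $O(1/n)$, and its $L^1$ norm does not depend on $n$. Repeating it periodically, with $n$ of order $1/\lambda$, gives the assertion.

3. Assume that (1) is uniformly exponentially stabilizable, and take $X$ from Lemma 7. Let $(\mathfrak p,\mathcal K)$ be the pair associated with $\mathfrak g$. A closed subspace invariant under all $B_f$ is invariant under $B$, so the trace condition of Lemma 8 is void. That lemma gives a coercive element of $\mathfrak g$. The other implication is immediate. ∎

## VI. Applications

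### i. Schrödinger equation on the torus

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, let $a$ be real and continuous, and consider
$$
z_t=i\Delta z+v(t)a(x)z\qquad\text{in } L^2(\mathbb T^d). \tag{16}
$$
If $a\ge0$ and $a\not\equiv0$, a constant control is stabilizing by the observability theorem of Jaffard [9] and Komornik [12]. With a time-dependent gain, only the mean of $a$ matters.

**Theorem 12.** *The system (16) is uniformly exponentially stabilizable if and only if $\int_{\mathbb T^d}a\ne0$. In that case it is small-gain stabilizable by periodic controls independent of the state.*

**Proof.** *Necessity.* Suppose that $\hat a(0)=0$. Let $y_n$ be the normalized exponential with frequency $j_n=(n,n^2,\dots,n^d)$. For each $k\ne0$ we have $|j_n\cdot k|\to\infty$. By the Riemann–Lebesgue lemma,
$$
\|B_fy_n\|^2=\sum_k|\hat a(k)|^2\,\big|\hat f(2j_n\cdot k+|k|^2)\big|^2\longrightarrow0 .
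$$
So $Xy_n\to0$ for every $X\in\mathfrak g$, and Lemma 7 excludes stabilizability.

*Sufficiency.* Normalize $\hat a(0)=1$. By Theorem 11(2), it suffices to find a coercive element of $\mathfrak g$. We argue by induction over resonant sublattices, an organization familiar from [2].

*Step 1: reduced systems.* For each subspace $V\subset\mathbb R^d$ spanned by integer vectors, let $\Gamma_V$ be the orthogonal projection of $\mathbb Z^d$ onto $V$. It is a lattice containing $V\cap\mathbb Z^d$. On $H_V=\ell^2(\Gamma_V)$, define
$$
S_V(t)e_\xi=e^{-it|\xi|^2}e_\xi,\qquad B_Ve_\xi=\sum_{k\in V\cap\mathbb Z^d}\hat a(k)e_{\xi+k}.
$$
By the Fourier transform, $B_V$ is multiplication by a real continuous function of mean $1$ on a torus. This function is obtained by averaging $a$, so $\|B_V\|\le\|a\|_\infty$. The case $V=\mathbb R^d$ is (16), while $B_{\{0\}}=1$.

Let $\mathcal H_r=\bigoplus_{\dim V=r}H_V$. We work with the direct sum of all these systems on $\bigoplus_r\mathcal H_r$. The family $B(t)$ is $2\pi$-periodic. Its Fourier coefficient $B_\nu$, $\nu\in\mathbb Z$, is obtained by keeping in $B_Ve_\xi$ only the terms with
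$$
2\xi\cdot k+|k|^2=\nu. \tag{17}
$$
Let $(\mathfrak p,\mathcal K)$ be the pair associated with the Lie algebra $\mathfrak g$ of this direct sum.

*Step 2: if $X\in\mathfrak p$ and $X\ge c$ on $\mathcal H_0\oplus\dots\oplus\mathcal H_{r-1}$, then the essential spectrum of $X$ on $\mathcal H_r$ lies in $[c,\infty)$.*

By norm approximation, uniform in $V$, we may assume that $X$ is a self-adjoint polynomial in finitely many $B_\nu$, and that $\hat a$ has finite support $\Sigma$.

Let $\dim V=r$. For a proper subspace $W\subset V$ spanned by integer vectors, let $X_{V,W}$ be the operator on $H_V$ obtained by discarding the coefficients $\hat a(k)$ with $k\notin W$. It acts separately on each coset of $W\cap\mathbb Z^d$ in $\Gamma_V$. Orthogonal projection onto $W$ maps such a coset bijectively onto a coset in $\Gamma_W$, and it preserves (17) for $k\in W$. Each block of $X_{V,W}$ is therefore a block of $X|_{H_W}$, and $X_{V,W}\ge c$.

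If $\Sigma\cap V$ does not span $V$, then $X|_{H_V}$ is itself of the form $X_{V,W}$. Only finitely many $V$ remain. Fix one of them, and fix $R\ge1$.

Each monomial of $X$ moves frequencies by a bounded amount. When $X$ acts on a vector supported in the ball of radius $R$ about $\xi_0$, equation (17) allows only those $k$ with $|\xi_0\cdot k|\le C_R$. If $|\xi_0|$ is large, these $k\in\Sigma\cap V$ span a proper subspace $W$. So $X=X_{V,W}$ on such vectors.

Choose a partition $\sum_i\chi_i^2=1$ on $V$, with locally finite supports contained in balls of radius $R$, such that
$$
\sum_i|\chi_i(\xi)-\chi_i(\eta)|^2\le C|\xi-\eta|^2/R^2 .
$$
The matrix of $X$ on $H_V$ is banded, so $\|X-\sum_i\chi_iX\chi_i\|\le C'/R^2$. Hence $X\ge c-C'/R^2$ on $H_V$, up to an operator of finite rank. Letting $R\to\infty$ proves the claim.

*Step 3: induction.* We construct convex combinations $X^{(r)}$ of $\mathcal K$-conjugates of $B_0$ such that $X^{(r)}\ge4^{-r}$ on $\mathcal H_0\oplus\dots\oplus\mathcal H_r$. Take $X^{(0)}=B_0$.

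Given $X^{(r-1)}$, we apply Lemma 8 on $\mathcal H_r$ with $c=2\cdot4^{-r}$. Step 2 gives the assumption on the essential spectrum.

For the trace condition, let $F\subset\mathcal H_r$ be a finite-dimensional invariant subspace. Its projection onto $H_V$ is invariant under $S_V(t)$ and $B_V$, and so consists of trigonometric polynomials. If this projection is nonzero, the multiplication operator $B_V$ has an eigenfunction that is nonzero almost everywhere. Then $B_V=1$, and $X^{(r-1)}=1$ on $H_V$. Thus $X^{(r-1)}=1$ on $F$.

Lemma 8 now gives an average of conjugates of $X^{(r-1)}$ that is at least $4^{-r}$ on $\mathcal H_r$. Averaging preserves the lower bounds on the earlier summands. Finally, the restriction of $X^{(d)}$ to $H_{\mathbb R^d}$ is the required coercive element. ∎

### ii. Klein–Gordon equation

Let $\mathcal M$ be a smooth compact connected Riemannian manifold without boundary, let $a$ be real and continuous, and consider
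$$
y_{tt}=\Delta y-y+v(t)a(x)y_t\qquad\text{in } H^1(\mathcal M)\times L^2(\mathcal M). \tag{18}
$$
For $a\ge0$, the condition below is the geometric control condition of Rauch and Taylor [21]. For indefinite damping on an interval, Freitas and Zuazua [6] proved stability for small constant gains under a positivity condition on every eigenmode. Time-dependent gains with $a\equiv1$ were studied in [7].

**Theorem 13.** *The system (18) is uniformly exponentially stabilizable if and only if, for some $\tau>0$, the integrals $\int_0^\tau a(\gamma(t))\,dt$ over unit-speed geodesics $\gamma$ are all positive or all negative. In that case it is small-gain stabilizable by a sampled feedback.*

**Proof.** Put $\Lambda=(1-\Delta)^{1/2}$ and $z=y_t+i\Lambda y$. Then
$$
B(t)z=\tfrac12e^{-it\Lambda}ae^{it\Lambda}z+\tfrac12e^{-it\Lambda}ae^{-it\Lambda}\bar z .
$$
Integrate against $f\in L^1(\mathbb R)$. The second term gives an operator of finite rank if $\hat f$ has compact support, and hence a compact operator in general.

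For smooth $a$, Egorov's theorem [22] states that $e^{-it\Lambda}ae^{it\Lambda}$ is a continuous family of pseudodifferential operators of order zero, whose principal symbol is $a$ transported along the geodesic flow. Such operators commute modulo compact operators, and the essential spectrum of a self-adjoint one is the range of its principal symbol.

Consequently all $[B_f,B_g]$ are compact, and the bottom of the essential spectrum of $\pm\int_0^\tau B(t)\,dt$ is
$$
\min_\gamma\Big(\pm\tfrac12\int_0^\tau a(\gamma(t))\,dt\Big).
$$
Both facts extend to continuous $a$ by uniform approximation. Theorem 9(2) now gives necessity.

For sufficiency, assume that the integrals are positive, so that (15) holds. Let $F\ne\{0\}$ be a finite-dimensional invariant subspace. Its velocity components form a nonzero finite-dimensional space of finite sums of eigenfunctions, invariant under multiplication by $a$. So $a\psi=\alpha\psi$ for some real $\alpha$ and some nonzero such sum $\psi$.

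By unique continuation, $\psi$ vanishes on no open set. Thus $a\equiv\alpha$, and $\alpha>0$. This gives $\operatorname{tr}(B|_F)>0$, and Theorem 9(1) applies. ∎

**Remark 14.** On the circle, take $a(x)=1+4\cos2x$. Theorems 12 and 13 both apply. However, the eigenfunction $\psi=\cos(x+\pi/3)$ satisfies $\int a\psi^2=0$. So (2), (3) and (4) all fail, and the quadratic, normalized and sign feedbacks vanish along the corresponding free solution.

## VII. Conclusion

For a skew-adjoint drift and a bounded self-adjoint control operator, small-gain exponential stabilizability is equivalent to the commutator inequality (7). The classical condition (3) is the first level of this hierarchy, and no fixed number of levels suffices. For periodic systems, the inequality also characterizes stabilization by bounded controls at any exponential rate.

The constants in Theorem 2 come from a compactness argument and are not explicit, and the feedback is sampled rather than memoryless. For a general nonperiodic group, we obtain only a necessary condition when no relation is imposed between the gain and the rate. It also remains to find a characterization for control operators that are not self-adjoint, or that are nonlinear or unbounded.
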